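# One-Sided Learning of Regular Languages from Nondeterministic Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark and Thollard showed that a regular language can be learned from positive samples, with no false positives, when the samples come from a deterministic stochastic automaton with distinguishable states. We ask what remains of this when the source is nondeterministic. Distinguishability no longer suffices: exponentially many samples can be needed. If instead the Hankel matrix of the source is bounded away from all matrices of lower rank, the language can be learned in time polynomial in the number of nondeterministic states, with a sample size whose dependence on accuracy and confidence is optimal. The hypothesis, however, cannot be an ordinary automaton. On the same class of sources, a learner that returns a nondeterministic automaton needs superpolynomially many samples or states, although the target itself has a small automaton. The lower bounds use no computational assumptions.

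## 1 Introduction

A learner who sees only positive examples is never told that it has overgeneralised. Clark and Thollard (2004a) showed that for regular languages it need not overgeneralise at all. Suppose the examples come from a probabilistic deterministic finite automaton (PDFA) whose states are distinguishable. Then one can efficiently find an automaton that accepts most of the language, measured by probability, and nothing outside it.

They identify the main weakness of their result as its dependence on the number of deterministic states, which may be exponential in the size of the smallest automaton for the language. They regard this as unavoidable. We ask whether it is. *Can one learn without false positives from a small nondeterministic source, and if so, what must the hypothesis look like?*

The answer has three parts.

- It can be done in polynomial time if distinguishability is replaced by a linear analogue, which we call separation (Theorem 1). This covers languages for which every acceptable deterministic hypothesis is exponentially large.
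- It cannot be done with small nondeterministic automata as hypotheses, however much computation is allowed (Theorem 2). A small automaton with weights of both signs does suffice.
- It cannot be done under distinguishability, even if the source is unambiguous and its states are linearly independent by a large margin (Theorem 3).

Section 2 explains why existing results do not meet this criterion, and Section 3 fixes notation. The algorithm is given in Section 4 and analysed in Section 5. Section 6 contains the lower bounds, and Section 7 assesses the results.

## 2 Appropriateness

We require that, with high probability over the sample, *every* string in the hypothesis belongs to the target. This criterion comes from Valiant (1984). Its distribution-free theory was developed by Natarajan (1987); for recent work on related models see Hanneke et al. (2026) and Ben-David et al. (2026). Following Clark and Thollard, we restrict the distribution to be generated by a stochastic automaton whose support is the target. We allow no queries and no extra labels, in contrast to Bhattamishra et al. (2026).

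Learning the distribution does not solve this problem. Deleting one long string from a language barely changes the distribution, but it invalidates every hypothesis containing that string. The learner has to certify that an exponentially small probability is not zero.

For deterministic sources the certificate is a path in a correctly identified subgraph of the target. Finding such a subgraph is the basis of the state-merging algorithms (Ron et al., 1995; Clark and Thollard, 2004b; Palmer and Goldberg, 2007). A similar route is open when the parameters of a hidden Markov model can be recovered, as in the nonsingular case (Mossel and Roch, 2006), since one can delete the doubtful transitions. Theorem 2 shows that no method of this kind extends to the sources considered here.

General nondeterministic sources are usually learned by linear algebra (Denis et al., 2006; Bailly et al., 2009; Hsu et al., 2012; Denis et al., 2016; Glaude and Pietquin, 2016). The resulting guarantees bound additive or average errors, and so do not certify individual strings. Closest to our aim is the relative error bound stated by Foster et al. (2012), for strings of a given length and under an extra lower bound on the entries of certain moments. Their argument treats each summand of a matrix product separately. It does not cover a string whose probability vanishes because the summands cancel, which is the case that matters here.

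The familiar negative results are computational (Kearns et al., 1994) or restrict the form of the algorithm (Balle et al., 2010). Ours concern the information in the sample.

## 3 Preliminaries

The alphabet is $\Sigma$, with $k=|\Sigma|$, and $\lambda$ is the empty string. For a distribution $P$ on $\Sigma^*$ we write $L(P)$ for its support. A language $H$ is **$\epsilon$-correct** for $P$ if $H\subseteq L(P)$ and $P(L(P)-H)\le\epsilon$. For an array of numbers $c$, we write $|c|$ for the largest absolute value of an entry. The symbol $\preceq$ denotes the positive semidefinite order.

A *weighted automaton* with $r$ states consists of a real row vector $\alpha$, real $r\times r$ matrices $M_\sigma$ for $\sigma\in\Sigma$, and a column vector $\beta$. It computes $w\mapsto\alpha M_w\beta$, where $M_w$ is the product of the matrices along $w$.

It is a *probabilistic finite automaton* (PFA) if its weights are the starting, transition and stopping probabilities of a process that halts almost surely. The support of a PFA is accepted by a nondeterministic automaton (NFA) on the same states. The distribution generated from state $q$ is its *suffix distribution* $P_q$.

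In examples we use nonnegative weights with a finite total. Such an automaton becomes a PFA for the normalised distribution when each state is rescaled by the total weight of the strings it generates.

The *Hankel matrix* of $P$ is $(P(xy))_{x,y\in\Sigma^*}$. Its rank, which we call the rank of $P$, is the least number of states of a weighted automaton computing $P$ (Carlyle and Paz, 1971; Fliess, 1974). In particular a PFA with $n$ states has rank at most $n$.

**Definition 1.** A distribution of rank $r$ is *$\mu$-separated* if its Hankel matrix is at entrywise $L_\infty$ distance at least $\mu$ from every matrix of rank less than $r$.

Distinguishability says that no two states nearly coincide. Separation says that no further linear relation between the rows nearly holds. Every distribution of finite rank is separated for some $0<\mu\le1$, by the following test.

**Lemma 1.** *Suppose that $P$ has rank at most $r$ and that its Hankel matrix has an invertible $r\times r$ submatrix $B$ with $\sum_{i,j}|(B^{-1})_{ij}|\le1/\mu$. Then $P$ is $\mu$-separated.*

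*Proof.* If $|\Delta|<\mu$ then $\|B^{-1}\Delta v\|_1<\|v\|_1$ for all $v\ne0$. Hence $B+\Delta$ is invertible. ∎

If some $p\times q$ block of the Hankel matrix has $r$th singular value $s$, then $P$ is $s/\sqrt{pq}$-separated. Separation therefore follows from the usual assumption of spectral learning on a block of polynomial size. The block need not be known.

## 4 Algorithm

Our positive result is the following.

**Theorem 1.** *Let $P$ be $\mu$-separated and of rank at most $n$; for example, $P$ may be generated by a PFA with $n$ states. Let $0<\epsilon,\delta<1/2$. Given $n,\mu,\epsilon,\delta$ and samples from $P$:*

*(a) The algorithm LearnSupport returns an $\epsilon$-correct language $H$ with probability at least $1-\delta$, using*
$$O\!\left(\frac{k^3n^{12}}{\mu^4}\cdot\frac{\log(1/\delta)}{\epsilon}\right)$$
*samples.*

*(b) With $O(k^2n^{10}\mu^{-4}\epsilon^{-2}\log(1/\delta))$ samples, the same guarantee holds for a hypothesis $H=\{w:V(w)>0\}$, where $V$ is a weighted automaton with at most $2n$ states.*

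*In both cases the running time is polynomial in the number of samples and their total length. Membership of $w$ in $H$ is decidable in time polynomial in these quantities and the length of $w$.*

The algorithm first estimates a weighted automaton. Near this estimate the probability of every string is almost linear in the unknown weights, with an error that can be bounded string by string. It then applies weighted least squares repeatedly, each round giving an interval that contains $P(w)$ for every $w$. A string is accepted if its final interval lies above zero.

Put
$$d=kn^2+2n,\qquad D=d+1,\qquad \kappa=\frac{16n}{\mu},\qquad \tau=\frac1{4d}.$$
Let $J$ be the least even integer with $2^{-J}\le\epsilon/(450D)$. Write $\rho_j=2^{-j}$ and $\rho=\rho_J$, and set
$$t=\tau\sqrt\rho,\qquad \eta=\frac{t}{4n\kappa^2},\qquad m_0=\left\lceil\frac2{\eta^2}\ln\frac6\delta\right\rceil. \tag{1}$$

**Choosing a basis.** Draw $m_0$ strings, with empirical distribution $\hat P$. For sets of strings $X,Y$ of equal size let $\hat B=(\hat P(xy))_{x\in X,y\in Y}$, and give the pair the score $|\det\hat B|\,(4/\mu)^{|X|}$. Start from $X=Y=\emptyset$, with score 1. While one of the following moves more than doubles the score, make it:

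- add a row and a column, provided $|X|<n$;
- delete a row and a column;
- replace a row.

This is a local form of the maximal volume method (Goreinov and Tyrtyshnikov, 2001).

**A family of automata.** Form the standard estimates
$$\hat\alpha=(\hat P(y))_{y\in Y}\,\hat B^{-1},\qquad \hat M_\sigma=(\hat P(x\sigma y))_{x\in X,y\in Y}\,\hat B^{-1},\qquad \hat\beta=(\hat P(x))_{x\in X}.$$
Let $\theta$ consist of a row vector $\theta_0$, a square matrix $\Theta_\sigma$ for each letter, and a column vector $\theta_\infty$. It has at most $d$ coordinates. Define
$$G_\theta(\sigma_1\cdots\sigma_\ell)=(\hat\alpha+\theta_0)\prod_{i=1}^{\ell}\big(\hat M_{\sigma_i}+\hat B\Theta_{\sigma_i}\big)\,(\hat\beta+\hat B\theta_\infty). \tag{2}$$
Write $g_s$ for $G_\theta$ when every coordinate of $\theta$ equals $s$.

For part (b) we use $t=\epsilon/(12d)$ in (1), stop here, and return $V=2g_t-g_{5t}$.

For part (a), define the *envelope* $E$ and the *feature vector* $f$ by
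$$E(w)=g_{\tau+t}(w),\qquad f(w)=\big(G_\theta(w),\;t\nabla_\theta G_\theta(w)\big)\big|_{\theta=0}.$$
The vector $f(w)$ has at most $D$ coordinates. Strings with $E(w)=0$ are rejected and omitted from the sums below.

**Narrowing the intervals.** Set $Q_0=2E$. For $j=0,\dots,J$ let
$$\Gamma_j=\sum_w\frac{f(w)f(w)^{\top}}{Q_j(w)},\qquad v_j=\sum_wP(w)\frac{f(w)}{Q_j(w)},$$
and do the following.

1. Compute a symmetric estimate of $\Gamma_j$ with error at most $\rho/(3D^2)$ in each entry. This uses no samples from $P$ (see Section 5.2). Add $\frac{2\rho}{3D}I$ and call the result $\hat\Gamma_j$. Write $\|a\|_j^2=a^\top\hat\Gamma_j^{-1}a$.
2. Draw $K_j=\lceil8\ln(6\cdot2^{J-j}/\delta)\rceil$ fresh batches of $4D/\rho_j$ strings each, and average $f/Q_j$ over each batch. Choose an average that is within $2\sqrt{\rho_j}$, in $\|\cdot\|_j$, of more than half of the averages. Round its coordinates to multiples of $\rho/(4D)$ and call it $\hat v_j$.
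3. Define the following functions of $w$:
$$R_j=\hat v_j^\top\hat\Gamma_j^{-1}f,\qquad \Lambda_j=\frac{\|f\|_j^2}{Q_j},\qquad W_j=\frac{Q_j}8+72\rho_j\Lambda_j+\rho E,$$
$$Q_{j+1}=R_j+W_j+\rho E .$$

Here $R_j$ is the centre of the interval and $W_j$ is its radius. The output is
$$H=\{w: E(w)>0\text{ and }R_J(w)>W_J(w)\}.$$

Three of the ingredients are standard. Linearising at a preliminary estimate is the one-step method of statistics (van der Vaart, 1998). Using the leverage $\Lambda_j$ to decide when a linear prediction can be trusted is familiar from "knows what it knows" learning (Li et al., 2008). Step 2 is a median of means (Hsu and Sabato, 2016).

## 5 Proof

Let $r$ be the rank of $P$. Define $B,\alpha,M_\sigma,\beta$ from the chosen sets $X,Y$ as above, with $P$ in place of $\hat P$. Let $\Phi_c$ be the family (2) built from these true values, with parameter $c$. The next lemma, proved in the appendix, says that the estimated and true families differ by a small change of coordinates.

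**Lemma 2.** *Let $0<t\le1$, and suppose that $L_\infty(\hat P,P)\le\eta=t/(4n\kappa^2)$. Then $|X|=r$, the matrix $B$ is invertible, and the absolute row and column sums of $B^{-1}$ are at most $\kappa$. There is an affine map $\theta\mapsto c(\theta)$ such that $G_\theta$ and $\Phi_{c(\theta)}$ have identical weights, and*
$$|c(0)|\le 3t/4,\qquad |c(\theta)-c(0)-\theta|\le t|\theta|/4 .$$

**Definition 2 (Good run).** A run is *good* if $L_\infty(\hat P,P)\le\eta$ and, in every round,
$$\Gamma_j+\tfrac{\rho}{3D}I\preceq\hat\Gamma_j\preceq\Gamma_j+\tfrac\rho DI,\qquad \|\hat v_j-v_j\|_j\le3.5\sqrt{\rho_j}. \tag{3}$$

### 5.1 Approximately Correct

Throughout this subsection the run is good. The weights of $\Phi_c$ may have either sign. Nevertheless, each term in its expansion is a product of probabilities.

**Lemma 3.** *For each $w$, $\Phi_c(w)$ is a polynomial in $c$ with nonnegative coefficients and constant term $P(w)$. If $p_j(w)$ is the sum of its coefficients of degree $j$, then $\sum_wp_j(w)\le d^j$. Nonnegativity and this bound also hold if the initial vector is replaced by a unit vector, or the final vector by a column of $B$, or both.*

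*Proof.* Take an $r$-state automaton $(\alpha^\circ,M^\circ,\beta^\circ)$ for $P$. Let $F$ have rows $\alpha^\circ M^\circ_x$ for $x\in X$, and let $F'$ have columns $M^\circ_y\beta^\circ$ for $y\in Y$. Then $B=FF'$, so both factors are invertible, and
$$\alpha=\alpha^\circ F^{-1},\qquad M_\sigma=FM^\circ_\sigma F^{-1},\qquad\beta=F\beta^\circ .$$
With $e_x,e_y$ denoting unit vectors, it follows that for every string $u$,
$$\alpha M_u\beta=P(u),\quad \alpha M_uBe_y=P(uy),\quad e_x^\top M_u\beta=P(xu),\quad e_x^\top M_uBe_y=P(xuy). \tag{4}$$

Now multiply out $\Phi_c(w)$. Each coordinate of $c$ multiplies $e_x^\top$ at the start, or $Be_ye_x^\top$ at a letter, or $Be_y$ at the end. A term of degree $j$ is specified by an ordered list of $j$ coordinates and by the strings $u$ read in the unperturbed stretches. Its coefficient is a product of numbers from (4), one for each stretch, with $x$ and $y$ determined by the list.

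Each such number is nonnegative, and its sum over $u$ is at most 1. There are at most $d^j$ lists. The same argument applies with the other initial and final vectors. ∎

Write $\varphi(s)=\sum_jp_j(w)s^j$, suppressing $w$. This is nondecreasing and convex for $s\ge0$, with $\varphi(0)=P$ and $|\Phi_c|\le\varphi(|c|)$. Lemma 2 gives $|c(\theta)-\theta|\le t$ when $|\theta|\le1$, so
$$\varphi(s-t)\le g_s\le\varphi(s+t)\qquad(t\le s\le1). \tag{5}$$

Correctness in part (b) follows at once. By (5) and convexity,
$$V\le2\varphi(2t)-\varphi(4t)\le\varphi(0)=P,$$
so $V(w)>0$ implies $w\in L(P)$. Also $g_t\ge P$, so $0\le P-V\le\varphi(6t)-\varphi(0)$. A rejected string has $P\le P-V$. The rejected strings therefore have total probability at most $\sum_{j\ge1}(6td)^j\le\epsilon$.

For part (a) we need the linear approximation.

**Lemma 4.** *We have $P\le E$, $|f|\le E$ and $\sum_wE(w)\le2$. There is a vector $z$ with $|z|\le1$ such that*
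$$|P(w)-z^\top f(w)|\le\rho E(w)\quad\text{for every }w.$$

*Proof.* Since $t\le\tau/4$, (5) gives $\varphi(\tau)\le E\le\varphi(2\tau)$. Hence $P\le E$ and $\sum_wE\le\sum_j2^{-j}=2$.

The first coordinate of $f$ is at most $\varphi(t)$ in absolute value. Each other coordinate is the derivative of $\Phi$ at $c(0)$ in a direction $c(te_i)-c(0)$, whose entries are at most $2t$ in absolute value. It is therefore bounded by $2t\varphi'(t)\le\varphi(3t)\le E$.

By Lemma 2 the linear part of $c(\cdot)$ is within $1/4$ of the identity, so there is a $\theta^*$ with $c(\theta^*)=0$. It satisfies $|\theta^*|\le3t/4+|\theta^*|/4$, that is, $|\theta^*|\le t$. Put $z=(1,\theta^*/t)$.

Let $q_j$ be the part of $\Phi_c(w)$ of degree $j$, evaluated at $c(0)$. Then $q_0=P(w)$ and $|q_j|\le p_jt^j$. Since $c(s\theta^*)=(1-s)c(0)$,
$$G_{s\theta^*}(w)=\sum_j(1-s)^jq_j .$$
The value of this polynomial at $s=0$ plus its derivative there is $z^\top f(w)$. Hence
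$$|P(w)-z^\top f(w)|=\Big|\sum_{j\ge2}(j-1)q_j\Big|\le\sum_{j\ge2}(j-1)\rho^{j/2}p_j\tau^j\le\rho\,\varphi(\tau)\le\rho E(w).\qquad∎$$

**Lemma 5.** *In every round, $Q_j\ge P+\rho E$ and $|P-R_j|\le W_j$ on all strings, and $\sum_w\Lambda_j(w)\le D$.*

*Proof.* The first inequality holds for $j=0$. The second inequality for $j$ implies the first for $j+1$. So we assume the first, prove the other two, and drop the index except on $\rho_j$.

By (3), $\sum_w\Lambda=\operatorname{tr}(\hat\Gamma^{-1}\Gamma)\le D$.

Put $\xi=P-z^\top f$, $b=\sum_w\xi f/Q$ and $\Delta=\hat\Gamma-\Gamma$. Then $v=\Gamma z+b$, so
$$\hat v-\hat\Gamma z=(\hat v-v)+b-\Delta z .$$
To bound $b$, note that $\xi^2/Q\le\rho E$. With $a=\hat\Gamma^{-1}b$, the Cauchy–Schwarz inequality gives
$$\|b\|^2=\sum_w\frac{\xi\,a^\top f}Q\le\sqrt{2\rho}\,\sqrt{a^\top\Gamma a}\le\sqrt{2\rho}\,\|b\| .$$
For the last term, $0\preceq\Delta\preceq\hat\Gamma$ gives $\|\Delta z\|^2\le z^\top\Delta z\le\rho$. Thus
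$$\|\hat v-\hat\Gamma z\|\le(3.5+\sqrt2+1)\sqrt{\rho_j}\le6\sqrt{\rho_j}.$$
For every string it follows that
$$|R-z^\top f|\le6\sqrt{\rho_j}\,\|f\|=6\sqrt{\rho_jQ\Lambda}\le Q/8+72\rho_j\Lambda .$$
Adding the error from Lemma 4 gives $|P-R|\le W$. ∎

If $w\in H$ then $P(w)\ge R_J(w)-W_J(w)>0$. Hence $H\subseteq L(P)$.

It remains to bound the rejected mass. Lemma 5 gives $Q_{j+1}\le P+2W_j+\rho E$, which rearranges to
$$Q_{j+1}-\tfrac43P\le\tfrac14\big(Q_j-\tfrac43P\big)+144\rho_j\Lambda_j+3\rho E .$$
Let $x_j=\sum_w\max(0,Q_j-\frac43P)$. Then $x_0\le4$ and $x_{j+1}\le x_j/4+150D\rho_j$. By induction, $x_j\le600D\rho_j$.

A rejected string either has $E=0$, and so $P=0$, or has $P\le R_J+W_J\le2W_J$. In the second case
$$\tfrac23P\le\tfrac14\big(Q_J-\tfrac43P\big)+144\rho\Lambda_J+2\rho E .$$
Summing over the rejected strings gives
$$P(L(P)-H)\le\tfrac32(150+144+4)D\rho<\epsilon.$$

### 5.2 Probably Correct

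The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that an empirical distribution function from $m$ draws has uniform error greater than $a$ with probability at most $2\exp(-2ma^2)$. Enumerate $\Sigma^*$ and take $a=\eta/2$. Then $L_\infty(\hat P,P)\le\eta$ except with probability $\delta/3$. This is all that part (b) needs.

For part (a), consider round $j$ and suppose that all earlier steps have met Definition 2. Then Lemma 4 applies and $Q_j\ge P+\rho E$.

**Step 1.** We estimate $\Gamma_j$ by generating strings from the envelope. Let $(\alpha',M',\beta')$ be the weights of $E$. They are those of $\Phi_c$ for some $c$ with coordinates in $[0,2\tau]$.

By Lemma 3 the entries of $M'_uB$ are nonnegative and summable over $u$. Hence $\sum_uM'_u$ converges absolutely, to $(I-\sum_\sigma M'_\sigma)^{-1}$. We can therefore compute $Z=\sum_wE(w)\in[1,2]$ and the total weight of the continuations of any prefix. This lets us generate from $E/Z$ letter by letter.

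The expected length of a generated string is at most
$$\sum_{u,u'}E(uu')=\Big(\sum_u\alpha'M'_uB\Big)B^{-1}\Big(\sum_{u'}M'_{u'}\beta'\Big)\le4n\kappa,$$
because, by Lemma 3, both outer vectors have entries in $[0,2]$.

Under $E/Z$ the matrix $Zff^\top/(Q_jE)$ has mean $\Gamma_j$, and its entries are bounded by $2/\rho$. We allow an error of $\rho/(9D^2)$ for each of truncation, sampling and rounding. By Markov's inequality, strings longer than $72n\kappa D^2/\rho^2$ may be abandoned and counted as zero. By Hoeffding's inequality, $O(D^4\rho^{-4}\log(DJ/\delta))$ generated strings then suffice, with failure probability at most $\delta/(3(J+1))$.

An entrywise error of $\rho/(3D^2)$ has operator norm at most $\rho/(3D)$. This gives the first condition of (3).

**Step 2.** Since $P\le Q_j$, the expected squared distance of a batch average from $v_j$ is at most
$$\frac{\rho_j}{4D}\sum_w\frac{P\,\|f\|_j^2}{Q_j^2}\le\frac{\rho_j}{4D}\operatorname{tr}(\hat\Gamma_j^{-1}\Gamma_j)\le\frac{\rho_j}4 .$$
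Each average is thus within $\sqrt{\rho_j}$ of $v_j$ with probability at least $3/4$. More than half of them are, except with probability $\exp(-K_j/8)\le2^{j-J}\delta/6$.

In that case the choice in step 2 is possible, and any permitted choice is within $3\sqrt{\rho_j}$ of $v_j$. Since $\hat\Gamma_j\succeq\frac\rho{3D}I$, rounding adds at most $\sqrt{3\rho}/4$. This gives the second condition of (3).

The failure probabilities over the whole run sum to at most $\delta$.

### 5.3 Polynomial complexity

The rounds use $\sum_j4DK_j/\rho_j=O(D^2\epsilon^{-1}\log(1/\delta))$ samples. Substituting the two choices of $t$ into $m_0=O(n^2\kappa^4t^{-2}\log(1/\delta))$ gives the bounds in Theorem 1.

Each row of $\hat B$ is nonnegative with sum at most 1, so $|\det\hat B|\le1$. The basis search therefore makes at most $n\log_2(4/\mu)$ moves. Only prefixes and suffixes of sample strings need be tried, since other strings give zero rows or columns.

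The values $V(w)$, $E(w)$ and $f(w)$ are computed by products of rational matrices. The stored $\hat\Gamma_j$ and $\hat v_j$ have been rounded to polynomially many bits. For a fixed string, $Q_{j+1}=Q_j/8+a+b/Q_j$, where $a$ and $b$ have polynomially many bits. Each round therefore at most doubles the bit length of $Q_j(w)$ and adds a polynomial. As $2^J=O(D/\epsilon)$, exact evaluation takes polynomial time.

As usual we allow coin tosses of rational bias. A run that meets an undefined operation or exceeds the polynomial time bound is not good, and may be stopped. This completes the proof of Theorem 1.

## 6 Lower bounds

The dependence on $\epsilon$ and $\delta$ in Theorem 1(a) is optimal. For $\epsilon,\delta\le1/4$, compare the point mass on $\lambda$ with $P(a^i)=(1-2\epsilon)(2\epsilon)^i$. Both have rank one and are $1/2$-separated. On a sample of $m$ empty strings, a correct learner must return a subset of $\{\lambda\}$ with probability at least $1-\delta$. This answer is wrong for the second source, so $(1-2\epsilon)^m(1-\delta)\le\delta$. Hence $m=\Omega(\epsilon^{-1}\log(1/\delta))$.

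In the rest of this section the notation is independent of Sections 4 and 5, and $h\ge2$ is an integer. For a letter $a$ and a function $F$ on strings, $aF$ is the function that maps $aw$ to $F(w)$ and vanishes elsewhere. A string on its own stands for its indicator function. The binary letters are written $\mathtt0,\mathtt1$.

We use one fact twice. If $P'$ is obtained from $P$ by removing a fraction $p$ of the mass and renormalising, then the probability of any event depending on $m$ samples changes by at most $mp$.

### 6.1 Deterministic hypotheses

We first check that Theorem 1 really avoids the cost of determinisation.

**Proposition 1.** *There is a PFA with $h+2$ states and $h+2$ letters which is $\Omega(h^{-4})$-separated, and for which every complete deterministic automaton accepting a $1/32$-correct language has at least $2^{h/4}$ states.*

*Proof.* The states are $q_0,\dots,q_h,q_f$, with $q_0$ initial and $q_f$ final. Put $\gamma=(1-1/h)/2$. The transitions are:

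- $q_0\to q_0$ on either bit, and $q_0\to q_1$ on $\mathtt1$, with weight $\gamma$;
- $q_i\to q_{i+1}$ on either bit, with weight $\gamma$, for $1\le i<h$;
- $q_i\to q_f$ on $a_i$ with weight 1, and $q_0\to q_i$ on $a_i$ with weight $1/h$, for $1\le i\le h$.

The total weight from $q_i$, for $i\ge1$, is at most $h$. From $q_0$ it is at most $h(h/2+h)\le2h^2$. Before normalisation, the rows $\lambda,a_1,\dots,a_h,a_1a_1$ and columns $a_1a_1,a_1,\dots,a_h,\lambda$ give the submatrix $I/h$. Lemma 1 gives the separation.

For a binary string $u$, its *block* consists of the strings $uva_i$ in which $v$ is binary of length $h$ and the $i$th bit from the end of $v$ is $\mathtt1$. Strings within a block have equal weight. The blocks have total weight $h^2(1-1/h)^h/2\ge h^2/8$, and so probability at least $1/16$. A $1/32$-correct automaton therefore accepts at least half of some block.

Fix the $u$ of that block. Let $\nu(v)$ be the number of letters $a_i$ accepted after $uv$. Its average over $v$ is at least $h/4$. There are no false positives, so at most $2^{h-\nu(v)}$ strings $v'$ of length $h$ lead to the same state as $v$. The number of states is thus at least the average of $2^{\nu(v)}$, which by convexity is at least $2^{h/4}$. ∎

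### 6.2 Nondeterministic hypotheses

The obvious response is to return an NFA. A small and perfectly correct one always exists, namely the graph of the source. We show that it is impossible to find even an approximately correct one. An NFA is the same thing as a test $V(w)>0$ with nonnegative weights, so the negative weights in Theorem 1(b) are necessary.

**Theorem 2.** *There is a family of $h^2$ sources, each $h^{-O(1)}$-separated and generated by a PDFA with $O(h^5)$ states and letters, with the following property. Suppose a learner draws at most $2^h/4$ samples and, for each source, returns with probability at least $3/4$ a $1/16$-correct NFA with at most $S$ states. Then $S\ge2^{h/2-1}$.*

Each source omits one small set of strings. The learner cannot tell which, so it must avoid many of these sets at once. The sets are the terms of the tribes function (Ben-Or and Linial, 1985), and the last step is a rectangle argument of the kind used in communication complexity (Kushilevitz and Nisan, 1997).

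*Proof.* Put $q=h^2$, $T=hq$ and $\gamma=1/((q+1)T)$. Read a binary string of length $T$, row by row, as a *table* with $h$ rows and $q$ columns. Let $Z_j$ be the set of tables whose $j$th column is all ones.

*The sources.* Add letters $a_{j,i}$ and $b_{j,i}$ for $0\le j\le q$ and $0\le i<T$. Set $F_{j,T}=\lambda$ for all $j$. For $i<T$ define
$$F_{0,i}=\tfrac12(\mathtt0+\mathtt1)F_{0,i+1}+\gamma\sum_{j=0}^qa_{j,i},$$
and, for $j\ge1$,
$$F_{j,i}=\begin{cases}\mathtt1F_{j,i+1}+\gamma a_{j,i}&\text{if position }i+1\text{ lies in column }j,\\ \tfrac12(\mathtt0+\mathtt1)F_{j,i+1}+\gamma a_{j,i}&\text{otherwise.}\end{cases}$$
Each of these functions has total weight between 1 and 2. Put
$$W_0=F_{0,0}+\gamma\sum_{l=0}^q\sum_{i<T}b_{l,i}F_{l,i},\qquad W_j=W_0-2^{-h}F_{j,0}\quad(1\le j\le q).$$
Let $P_j$ be the normalisation of $W_j$. The sources are $P_1,\dots,P_q$.

To see that $P_j$ comes from a small PDFA, put $Y_i=F_{0,i}-2^{-\nu_i}F_{j,i}$, where $\nu_i$ counts the positions of column $j$ after position $i$. Then $Y_T=0$. For $i<T$, the function $Y_i$ is a nonnegative combination of the letters $a_{l,i}$, plus
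$$\tfrac12\mathtt0F_{0,i+1}+\tfrac12\mathtt1Y_{i+1}\qquad\text{or}\qquad\tfrac12(\mathtt0+\mathtt1)Y_{i+1},$$
according as position $i+1$ does or does not lie in column $j$. Also $W_j$ is $Y_0$ plus the terms beginning with a letter $b_{l,i}$. So $W_j$, the $Y_i$ and the $F_{l,i}$ are the states of a deterministic automaton with nonnegative weights. There are $O(qT)=O(h^5)$ of them.

*Separation.* Consider the span of $W_j$, $\lambda$ and the $F_{l,i}$ with $i<T$. It is closed under each map $F\mapsto(w\mapsto F(\sigma w))$, so it contains every Hankel row of $W_j$. The rank is therefore at most $(q+1)T+2$.

Put $s=b_{0,0}a_{0,0}$. Take rows and columns in four groups:
$$\text{rows }\ \lambda,\ (b_{0,i})_i,\ (b_{l,i})_{l\ge1,i},\ s;\qquad\text{columns }\ s,\ (a_{0,i})_i,\ (a_{l,i})_{l\ge1,i},\ \lambda .$$
Every diagonal entry is $\gamma^2$. The only other nonzero entries are at $(\lambda,a_{l,0})$, where they are at most $\gamma$, and at $(b_{0,i},a_{l,i})$ with $l\ge1$, where they equal $\gamma^2$.

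The submatrix is thus $\gamma^2(I+N)$ with $N^3=0$ and $|N|\le1/\gamma$. Its inverse $\gamma^{-2}(I-N+N^2)$ has entries of size $h^{O(1)}$. The total weight of $W_j$ is at most 4, so Lemma 1 gives the separation.

*What the learner must return.* The function $W_j$ vanishes on $Z_j$ and equals $2^{-T}$ on every other table. A $1/16$-correct language therefore omits $Z_j$ and at most $2^T/4$ further tables. In particular it contains at least half of all tables.

Let $\mathcal E_j$ be the event that the output is an NFA with at most $S$ states which accepts at least half of the tables and nothing in $Z_j$. The total weight of $W_0$ is at least 2, so $P_j$ is obtained from $P_0$ by removing a fraction at most $2^{-h}$ of the mass. When the learner is run on $P_0$, each $\mathcal E_j$ therefore has probability at least $1/2$. Hence some single NFA satisfies $\mathcal E_j$ for at least $q/2$ values of $j$.

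*Its size.* Classify the accepting paths on tables by their states at the $h+1$ row boundaries. This writes the accepted tables as a union of at most $S^{h+1}$ products $R_1\times\dots\times R_h$ of sets of rows.

If a nonempty product avoids $Z_j$, then one of its factors has $\mathtt0$ in column $j$ in all its members. Each such product thus has at least $q/2$ fixed cells, and contains at most a fraction $2^{-q/2}$ of the tables. So $S^{h+1}2^{-h^2/2}\ge1/2$, which gives $S\ge2^{h/2-1}$. ∎

In terms of the number $n$ of states of the source, either the sample or the NFA has size $2^{\Omega(n^{1/5})}$. Theorem 1 learns the same sources in polynomial time.

### 6.3 Distinguishability

Finally we show that the original parameter could not have been kept, even in a much stronger form.

**Theorem 3.** *There is a family of unambiguous PFAs with $2h$ states and $2h+2$ letters whose suffix distributions satisfy*
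$$\Big\|\sum_qc_qP_q\Big\|_\infty\ge\frac1{2h}\max_q|c_q|\qquad\text{for all real }(c_q), \tag{6}$$
*and for which the following holds. Any learner that returns, for each source, a $1/8$-correct language with probability at least $3/4$ needs at least $2^h/4$ samples. The hypothesis may have any form.*

Taking $c$ to be the difference of two unit vectors shows that (6) implies distinguishability.

*Proof.* Fix a binary string $z$ of length $h$, and write $\bar z_i$ for the complement of its $i$th bit. The hidden state will record whether the bits still to come agree with $z$. Put $\pi_i=2^{i-h}$, $S_h=\lambda$ and $N_h=0$. For $0\le i<h$ define
$$S_i=\tfrac12z_{i+1}S_{i+1}+\frac{\pi_i}h\,a_i,\qquad N_i=\tfrac12(\mathtt0+\mathtt1)N_{i+1}+\tfrac12\bar z_{i+1}S_{i+1}+\frac{1-\pi_i}h\,b_i .$$
By induction the total weights of $S_i$ and $N_i$ are $\pi_i(2-i/h)$ and $(1-\pi_i)(2-i/h)$.

The source $P^z$ is the normalisation of $N_0$. Its states are $N_0,\dots,N_{h-1},S_1,\dots,S_h$. There is one final state, and each state has at most one predecessor on each letter, so the automaton is unambiguous.

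Each state generates a string that no other state generates, namely $a_i$, $b_i$ or $\lambda$. It does so with probability at least $1/(2h)$. Evaluating at these strings proves (6).

The sum $U_i=S_i+N_i$ satisfies
$$U_i=\tfrac12(\mathtt0+\mathtt1)U_{i+1}+\tfrac1h\big(\pi_ia_i+(1-\pi_i)b_i\big),$$
so it does not depend on $z$. Thus every $P^z$ is obtained from the same distribution $U_0/2$ by removing a fraction $2^{-h}$ of the mass.

We have $P^z(z)=0$, while every other binary string of length $h$ has probability at least $2^{-h-1}$. A $1/8$-correct language therefore excludes $z$ and contains at least half of the binary strings of length $h$. If the learner is run on $m$ samples from $U_0/2$, its output has this property with probability at least $3/4-m2^{-h}$, for every $z$. No language has the property for more than half of the strings $z$. Averaging over $z$ gives $3/4-m2^{-h}\le1/2$. ∎

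## 7 Discussion

For deterministic sources with distinguishable states, learning the language and recovering part of its automaton go together. Our results show that in general they are different tasks. A learner can certify almost all of a regular language in polynomial time while lacking the information to write down any small automaton for a safe approximation to it.

Theorem 3 confirms, unconditionally, that the dependence on determinism noted by Clark and Thollard cannot be removed under their parameter. Theorem 1 shows that it can be removed under separation. Two good features of their theorem survive the change: the sample size is linear in $1/\epsilon$, and no bound on the lengths of strings is supplied. Since the proof uses only the rank and the nonnegativity of $P$, it also applies to finite-rank distributions that no PFA generates.

The main limitation is that separation and distinguishability are incomparable, so Theorem 1 does not contain the earlier theorem. The sources of Theorem 2 are well separated but have nearly identical states. Conversely, a distinguishable PDFA with a very rare state can be badly separated. Separation also refers to whole strings, so it requires that enough individual strings be reasonably frequent.

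The exponents of $n$, $k$ and $1/\mu$ in Theorem 1 are large, and we do not claim that they are optimal. The exponential lower bounds use alphabets that grow polynomially with the number of states. We do not know whether the exponent $1/5$ following Theorem 2 can be raised to 1.

## Appendix

**Proof of Lemma 2.** Let $r'=|X|$ when the search stops. The score is at least 1, so $\hat B$ is invertible. No move more than doubles the score, and each kind of move gives one bound.

*Additions.* Suppose $r'<n$. Adding row $x$ and column $y$ multiplies the determinant by the Schur complement
$$\hat P(xy)-(\hat P(xy'))_{y'\in Y}\,\hat B^{-1}\,(\hat P(x'y))_{x'\in X}.$$
This is therefore at most $\mu/2$ in absolute value. It is zero if $x\in X$ or $y\in Y$. The true Hankel matrix is thus within $\mu/2+\eta<\mu$ of a matrix of rank $r'$, and separation gives $r\le r'$. The same inequality is trivial if $r'=n$.

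*Deletions.* By the cofactor formula, $|\hat B^{-1}|\le8/\mu$. The absolute row and column sums of $\hat B^{-1}$ are therefore at most $\kappa/2$. Those of $B-\hat B$ are at most $n\eta\le1/\kappa$. By the Neumann series, $B$ is invertible and the absolute row and column sums of $B^{-1}$ are at most $\kappa$. In particular $r'\le r$, so $r'=r$.

*Replacements.* By Cramer's rule, for any string $u$ the entries of $(\hat P(uy))_{y\in Y}\hat B^{-1}$ are the factors by which the determinant changes when a row is replaced by $u$. They are at most 2 in absolute value. Taking $u=\lambda$ and $u=x\sigma$ gives $|\hat\alpha|\le2$ and $|\hat M_\sigma|\le2$.

The weights of $G_\theta$ and $\Phi_{c(\theta)}$ coincide if we set
$$c(\theta)=\Big(\hat\alpha-\alpha+\theta_0,\ \ B^{-1}(\hat M_\sigma-M_\sigma+\hat B\Theta_\sigma),\ \ B^{-1}(\hat\beta-\beta+\hat B\theta_\infty)\Big).$$
We have
$$(\hat M_\sigma-M_\sigma)B=\big(\hat P(x\sigma y)-P(x\sigma y)\big)_{x,y}-\hat M_\sigma(\hat B-B),$$
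whose entries are at most $(1+2n)\eta\le3n\eta$ in absolute value. Multiplying by $B^{-1}$ on both sides gives $|B^{-1}(\hat M_\sigma-M_\sigma)|\le3n\kappa^2\eta$. In the same way $|\hat\alpha-\alpha|\le3n\kappa\eta$, and directly $|B^{-1}(\hat\beta-\beta)|\le\kappa\eta$. Hence $|c(0)|\le3n\kappa^2\eta=3t/4$.

Finally, the components of $c(\theta)-c(0)-\theta$ are $0$, $B^{-1}(\hat B-B)\Theta_\sigma$ and $B^{-1}(\hat B-B)\theta_\infty$. Their entries are at most $\kappa n\eta|\theta|\le t|\theta|/4$ in absolute value. ∎
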